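# Power laws of cluster sizes in planar isotropic Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Power laws for the areas of vegetation and soil moisture clusters are often explained by thresholding a random field. We determine when a Gaussian field can produce such a law for large clusters. Consider any continuous, stationary, isotropic Gaussian field in the plane with mean 0, variance 1 and covariance $K(r)\to0$. The areas of its clusters above a threshold $u>0$ have a tail $x^{-\beta+o(1)}$ with $1<\beta<\infty$ if and only if $K(r)\log r$ converges to some $\gamma\in(0,\infty)$. In that case the bounded clusters follow a power law at every real threshold, with $\beta=1+u^2/(4\gamma)$, and we also find the limiting log-log curve of the empirical distribution in one large image. If $K(r)\log r\to0$, as for the exponential covariance, the tail is lighter than every power for each $u\ne0$. The proofs rest on showing that all these fields have percolation threshold 0. No smoothness, positivity of correlations or rate of decay is needed for this.

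**Keywords and phrases:** Cluster size distribution, excursion sets, percolation, power law, spatial statistics.

## 1. Introduction

Clusters with power-law size distributions have been reported in many ecosystems; see, for example, Pascual et al. (2002); Scanlon et al. (2007); Staver et al. (2019). In ordinary percolation a power law occurs only at one critical density, whereas the ecological power laws appear over a range of densities. One explanation is feedback between plants. Another is that the plants occupy the regions where an environmental random field exceeds a threshold. For instance, Rodriguez-Iturbe et al. (2019) found power laws for simulated islands of soil moisture at thresholds above the mean.

Chen and Wang (2019) gave the second explanation a statistical framework by defining the cluster size distribution as a ratio of expected counts. They estimated a tail exponent of 1.26 for tree clusters and conjectured that particular covariance functions, such as the exponential one, produce power laws. They also asked how the distribution depends on the covariance, what happens in a growing domain, and what can be learned from correlated data.

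In this paper we answer these questions for the tail exponent of large clusters. Among all continuous, stationary, isotropic planar Gaussian fields with $K(r)\to0$, a power law with exponent in $(1,\infty)$ at one threshold above the mean occurs exactly when $K(r)\sim\gamma/\log r$. It then occurs at every threshold, and the exponents lie on a parabola. Thus, as a statement about large clusters, the conjecture holds for logarithmic covariances and fails for the exponential covariance at every threshold other than the mean.

The closest earlier work is Muirhead and Severo (2024). For a class of smooth fields with regularly varying covariance, they found the decay of subcritical connection probabilities. They observed that $K(r)\sim1/\log r$ gives power-law connectivity with an exponent depending on the level. The mechanism, a shift of the long-range part of the field, is theirs. What we add is the converse, the distribution of areas at all thresholds, and the removal of the regularity assumptions. For cluster sizes on lattices and at high thresholds, see Cheng and Ginos (2026) and Cheng, He and Shi (2026).

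The converse requires the percolation threshold of a field about whose covariance almost nothing is known. The threshold was shown to be 0 for the Bargmann–Fock field by Rivera and Vanneuville (2020). The most general result we know is that of Muirhead, Rivera and Vanneuville (2023), for smooth nondegenerate fields with the symmetries of the square and correlations of order $(\log\log r)^{-2-\epsilon}$. For isotropic fields we remove both the smoothness and the rate of decay.

Section 2 contains definitions and standard tools. Section 3 presents the main results: the percolation threshold in Section 3.1, the characterization of power laws in Section 3.2, and estimation from one image in Section 3.3. Examples and concluding remarks follow in Sections 4 and 5. The technical lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout the paper we make the following assumption.

**Assumption.** The field $y(s)$, $s\in\mathbb R^2$, is centered and Gaussian, has continuous sample paths, and satisfies $E(y(s)y(s'))=K(|s-s'|)$ with $K(0)=1$ and $K(r)\to0$ as $r\to\infty$.

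Let $B(z,R)$ be the closed disc with center $z$ and radius $R$, and let $B(R)=B(0,R)$. The positive constants $c,C$ may depend on $K$ and on fixed parameters, but not on the scale.

**Definition 2.1.** (Clusters). The clusters at threshold $u$ are the connected components of $\{y>u\}$. Let $N_x(L)$ be the number of clusters that are contained in $D_L=[0,L]^2$ and have area greater than $x$.

These are the clusters of Chen and Wang (2019) with linking distance zero and infinite resolution, omitting those cut by the edge of the image.

**Definition 2.2.** (Size distribution). For $x>0$, define
$$n_u(x)=\lim_{L\to\infty}L^{-2}E(N_x(L)),$$
and for $x>1$ let $\beta_u(x)=-\log n_u(x)/\log x$. We say that there is a power law with exponent $\beta$ if $\beta_u(x)\to\beta$ as $x\to\infty$.

To see that the limit exists, count each cluster by integrating the reciprocal of its area over it. If $\mathcal C$ is the cluster of the origin, stationarity gives
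$$n_u(x)=E\big(|\mathcal C|^{-1};\ \mathcal C\text{ bounded},\ |\mathcal C|>x\big)\le 1/x. \tag{2.1}$$
The distribution function of the clusters larger than a fixed $x_0$ is $F(x)=1-n_u(x)/n_u(x_0)$, provided that $n_u(x_0)>0$. Its tail exponent does not depend on $x_0$.

Let $\mu$ be the spectral measure of $y$, so that $K(r)=\int J_0(r|\xi|)\,\mu(d\xi)$. The Bessel function satisfies $|J_0(t)|\le\min(1,t^{-1/2})$ and $J_0(t)\ge1-t^2$. Define
$$m(r)=\mu\{|\xi|\le1/r\}.$$
Since $K(r)\to0$, we have $m(r)\downarrow m(\infty)=0$.

We write $y=\ell_r+g_r$, where the *coarse field* $\ell_r$ contains the frequencies $|\xi|\le1/r$ and the *fine field* $g_r$ contains the rest. Set $g_\infty=y$. Disjoint bands of frequencies give independent isotropic fields, and
$$\operatorname{Var}\ell_r(s)=m(r),\qquad |E(g_r(0)g_r(s))|\le(r/|s|)^{1/2}. \tag{2.2}$$

**Lemma 2.1.** *Let $0\le\gamma<\infty$. Then $K(r)\log r\to\gamma$ if and only if $m(r)\log r\to\gamma$.*

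*Proof.* See Appendix A.1. □

**Definition 2.3.** (Threshold functional). A real functional $T$ of continuous functions on a compact set is a threshold functional if it is nondecreasing and $T(g+t)=T(g)+t$ for all constants $t$.

Threshold functionals are 1-Lipschitz. Here and below, Lipschitz refers to the supremum norm. The main example is $\sup_\Gamma\min_\Gamma g$, where $\Gamma$ ranges over a family of paths. In particular, define
$$A_R(g)=\sup\Big\{\min_\Gamma g:\ \Gamma\text{ is a path in }B(10R)\text{ of diameter at least }R\Big\}.$$

We use planar duality in the following form. If a closed subset of a parallelogram has no connected subset joining one pair of opposite sides, then the other pair is joined by a path avoiding it. Hence, if $H$ is the threshold functional of the paths joining one pair and $H(g)<t$, then the other pair is joined in $\{g<t\}$.

A rhombus has a reflection that exchanges its two pairs of sides, and $-y$ has the same law as $y$. Duality therefore gives $P(H(y)<0)\le P(H(y)>0)$, so that
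$$P(H(y)\ge0)\ge1/2\quad\text{for every rhombus.} \tag{2.3}$$

We also need three standard facts about a continuous centered Gaussian field $g$; see Bogachev (1998) for the Gaussian theory. First, if $G$ is 1-Lipschitz and the variance of $g$ is everywhere at most $\sigma^2$, then
$$P(|G(g)-EG(g)|>t)\le2e^{-t^2/(2\sigma^2)}. \tag{2.4}$$
Second, if $P(g\in\mathcal E)\ge p$ and $h$ has Cameron–Martin norm $\|h\|$, then the Cameron–Martin formula and Jensen's inequality give
$$P(g-h\in\mathcal E)\ge p\exp\big(-\|h\|^2/2-\|h\|/\sqrt p\big). \tag{2.5}$$
Third, if $g$ is stationary with compactly supported spectral measure $\mu_g$, then Sobolev's inequality applied to $g(R\,\cdot)-g(0)$ gives
$$E\sup_{B(R)}|g-g(0)|^2\le C\int(R^2|\xi|^2+R^4|\xi|^4)\,\mu_g(d\xi). \tag{2.6}$$
In particular, $\sup_{B(Mr)}|\ell_r|\to0$ in mean square for each fixed $M$. The same holds for $\ell_r-\ell_L$, uniformly in $L\ge r$.

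The next lemma is a variant of the decoupling argument of Muirhead (2023).

**Lemma 2.2.** *Suppose that $|E(g(s)g(s'))|\le k$ for all $s\in S_1$ and $s'\in S_2$, where $S_1,S_2$ are disjoint compact sets. If $T_i$ is a 1-Lipschitz functional on $S_i$, then $|\operatorname{Cov}(T_1(g),T_2(g))|\le k$. If both are threshold functionals, then for $\lambda>0$,*
$$Ee^{\lambda(T_1(g)+T_2(g))}\le e^{\lambda^2k}\,Ee^{\lambda T_1(g)}\,Ee^{\lambda T_2(g)}.$$

*Proof.* See Appendix A.2. □

## 3. Main results

### 3.1. Some connectivity properties

The first lemma concerns monotone events whose probabilities are bounded below. After a small change of level and a small translation, they occur at every sufficiently large scale.

**Lemma 3.1.** *Let $R_j=q^j$ with $q>1$, and let $M,p,\eta,\delta>0$. Suppose that $T_j$ is a threshold functional on $B(MR_j)$ and that $P(T_j(y)\ge0)\ge p$ for all large $j$. Then almost surely, for all large $j$, there exists $\tau\in B(\eta R_j)$ such that $T_j(y(\tau+\cdot))>-\delta$.*

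*Proof.* See Appendix A.3. □

**Theorem 3.1.** *Under the Assumption:*

1. *$P(A_R(y)>\delta)\to0$ as $R\to\infty$, for every $\delta>0$.*
2. *Almost surely there is an unbounded cluster if $u<0$, and there is none if $u>0$.*

The proof combines the quasi-crossings of Köhler-Schindler and Tassion (2023) with the idea of Bollobás and Riordan (2006) of forcing a path to be impossibly long. We show that a crossing above level $\delta$ at one scale must contain two crossings of a prescribed box at the next smaller scale.

*Proof.* Fix $\delta>0$ and let $R_j=100^j$. A *$j$-box* is an isometric copy of the standard box $R_j([-\frac34,\frac34]\times[-\frac12,\frac12])$. A *short crossing* of a box is a path in it that joins its two long sides. A *long crossing* joins the other two sides. In Steps 1–3, lengths are in units of $R_j$.

*Step 1: a nested sequence of boxes.* Put $\epsilon=1/100$. Let $\alpha$ be a path in the square $[-\frac45,0]\times[-\frac25,\frac25]$ from its right side to its left side. Follow $\alpha$ until the longer side of its axis-parallel bounding rectangle first equals $1.2\epsilon$. Let $z$ be a point of $(\epsilon/100)\mathbb Z^2$ nearest to the center of that rectangle. Let $S'$ be the $(j-1)$-box centered at $z$ whose short sides are parallel to that longer side.

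Since $1<1.2<1.5$, the path $\alpha+\tau$ contains a short crossing of $S'$ whenever $|\tau|\le\epsilon/100$. Also $S'\subset[-0.02,0.02]\times[-0.42,0.42]$.

The number of possible boxes $S'$ is bounded by an absolute constant. By (2.3), we can therefore fix $S'$ so that the family $\mathcal P_j$ of paths $\alpha$ leading to it satisfies
$$P\Big(\sup_{\alpha\in\mathcal P_j}\min_\alpha(-y)\ge0\Big)\ge p,$$
where $p>0$ is absolute. The same bound holds for the mirror image $\mathcal P_j'$ of $\mathcal P_j$ in the vertical line through $z$. This reflection preserves $S'$.

Now choose deterministic $j$-boxes $S_0\subset S_1\subset\cdots$, with $0\in S_0$, such that each pair $(S_j,S_{j-1})$ is isometric to the pair formed by the standard box and $S'$. At scale $j$ we use coordinates in which $S_j$ is standard.

Apply Lemma 3.1 to $-y$. Almost surely, for all large $j$, the set $\{y<\delta\}$ contains a translate of a path of $\mathcal P_j$ and a translate of a path of $\mathcal P_j'$, by vectors of length at most $\epsilon/100$. Both lie in the strip $|s_2|\le0.42$, and both contain short crossings of $S_{j-1}$. One reaches $s_1<-3/4$ and the other reaches $s_1>3/4$. This implies:

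**(a)** *Every simple path in $S_j\cap\{y>\delta\}$ with vertical width at least $0.95$ contains a short crossing of $S_{j-1}$.*

Indeed, otherwise duality gives a long crossing of $S_{j-1}$ that avoids the path. This long crossing meets both translates. The three together join the left and right sides of $S_j$ within $|s_2|\le0.42$ and avoid the path. This is impossible, because the path reaches both heights $\pm0.45$.

*Step 2: paths have nearly constant width.* The width of a set in the direction of a unit vector $e$ is $\max s\cdot e-\min s\cdot e$. We claim that almost surely, for all large $j$:

**(b)** *Any two widths of a path in $S_j\cap\{y>\delta\}$ differ by less than $0.01$.*

Consider a compact convex set $Q\subset S_j$ whose width in some direction $e$ exceeds its width in another direction $e'$ by at least $0.01$. Choose two strips of the same intermediate width, normal to $e$ and $e'$, such that $Q$ extends beyond both sides of the first and lies in the interior of the second. Their intersection is a rhombus.

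These relations persist under small translations of the rhombus and small Hausdorff perturbations of $Q$. The sets $Q$ form a compact family, so finitely many rhombi and one bound $\eta$ on the translations serve for all of them. In our units these choices do not depend on $j$.

By (2.3) and Lemma 3.1, for all large $j$ each of these rhombi has a translate by at most $\eta$ in which $\{y<\delta\}$ joins the sides normal to $e'$. A path with convex hull $Q$ crosses the corresponding translate between its other two sides. It therefore meets $\{y<\delta\}$, which proves (b).

*Step 3: doubling.* Suppose that (a) and (b) hold, and let $\Gamma$ be a simple short crossing of $S_j$ in $\{y>\delta\}$. All its widths are at least $0.99$. Split it into $\Gamma_1$ and $\Gamma_2$ at the first time when the initial piece $\Gamma_1$ has diameter $0.98$. By (b), the vertical width of $\Gamma_1$ is at least $0.97$.

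Let $\Theta$ be the closed set of directions $e$ for which $\max_\Gamma s\cdot e$ is attained on $\Gamma_2$. Since $\Gamma_1$ is narrower than $\Gamma$ in every direction, $\Theta\cup(-\Theta)$ is the whole circle. The circle is connected, so $\Theta$ meets $-\Theta$. In such a direction $\Gamma_2$ has the full width of $\Gamma$. By (b), its vertical width is at least $0.98$.

By (a), each of $\Gamma_1$ and $\Gamma_2$ contains a short crossing of $S_{j-1}$.

*Step 4: proof of part 1.* We return to the original units. Let $i$ be a random index such that (a) and (b) hold for all $j>i$. By induction, a simple short crossing of $S_j$ in $\{y>\delta\}$ contains $2^{j-i}$ nonoverlapping short crossings of $S_i$. Its length inside $S_i$ is thus at least $2^{j-i}R_i$.

Cover $S_i$ by finitely many closed discs on each of which $y$ oscillates by less than $\delta$. Suppose that $S_j$ has a short crossing in $\{y>2\delta\}$, which we may take to be polygonal. Follow it, and whenever it reaches a disc not yet used, go straight to its last point in that disc. Then erase loops.

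The result is a simple short crossing in $\{y>\delta\}$. Its length inside $S_i$ is at most the sum of the diameters of the discs, which does not depend on $j$. This is a contradiction for large $j$.

By duality, a $j$-box therefore has a long crossing in $\{y<3\delta\}$ with probability tending to 1. Given $R$, choose $j$ with $R_j\le R/100<R_{j+1}$. Consider the axis-parallel $j$-boxes, of both orientations, that have corners in $(R_j/4)\mathbb Z^2$ and meet $B(11R)$. Their number is bounded, so with probability tending to 1 they all have such crossings. These crossings form a grid that meets every path of diameter at least $R$ in $B(10R)$. Hence $P(A_R(y)>3\delta)\to0$.

*Step 5: proof of part 2.* The case $u>0$ follows from part 1. Let $u<0$ and $\delta=|u|/2$. By part 1 for $-y$ and duality, $[-R,3R]\times[R/4,3R/4]$ has a horizontal crossing in $\{y>-\delta\}$ with probability tending to 1.

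Apply Lemma 3.1 with $q=2$ and $\eta=1/4$. Almost surely, for all large $j$, the rectangle $[0,2^{j+1}]\times[0,2^j]$ has a horizontal crossing in $\{y>u\}$. Likewise $[0,2^j]\times[0,2^{j+1}]$ has a vertical crossing. Alternating between the two at successive scales gives an unbounded connected set. □

Without its low frequencies, the field has a much stronger property.

**Lemma 3.2.** *For each $\delta>0$ there exist $c,C,r_0$ such that*
$$P(A_R(g_r)>\delta)\le C\exp\{-c(R/r)^{1/7}\},\qquad R\ge r\ge r_0.$$

*Proof.* See Appendix A.4. □

### 3.2. The tail of the distribution function

We bound $n_u$ from above and below in terms of $m$. For $u\ne0$, call $z\in R\mathbb Z^2$ *bad* if $A_R(\pm y(z+\cdot))\ge|u|$, where the sign is that of $u$.

**Lemma 3.3.** *Let $u\neq0$, $x=1000R^2$ and $r=R/(\log R)^8$. Then $N_x(L)$ is at most twice the number of bad points within distance $5R$ of $D_L$. Moreover, for fixed $t>2\delta>0$, all large $R$ and all $L\in[r,\infty]$,*
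$$P(A_R(g_L)\ge t)\le Ce^{-c(\log R)^{8/7}}+C(\log R)^{16}\exp\Big\{-\frac{(t-2\delta)^2}{2(m(r)-m(L))}\Big\}. \tag{3.1}$$
*The last term is read as 0 if $m(r)=m(L)$.*

*Proof.* See Appendix A.5. □

For the lower bound we must both create a large cluster and cut it off. Fix $\kappa>0$, and define
$$r_i=x^{(1+i\kappa)/2}\quad(1\le i\le6),\qquad v=m(r_2)-m(r_3).$$
Let $T_x(g)$ be the supremum of those $t$ for which $\{g>t\}\cap B(r_1)$ has a component of area greater than $x$. Let $U_x(g)$ be the threshold functional of the paths in $\{r_4\le|s|\le2r_4\}$ that join its two boundary circles. The functional
$$W_x(g)=\min\{T_x(g),-U_x(g)\}$$
is 1-Lipschitz. If $W_x(y-u)>0$, then $B(2r_4)$ contains an entire cluster of area greater than $x$.

**Lemma 3.4.** *Let $u\in\mathbb R$ and $0<\delta<1$. For all large $x$ with $v>0$,*
$$P\big(W_x(g_{r_5}-3\delta)\ge3\delta/2\big)\ge c\,e^{-36\delta^2/v} \tag{3.2}$$
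*and*
$$n_u(x)\ge c\,x^{-1-4\kappa}\exp\Big\{-\frac{1+\delta}2\Big(\frac{|u-3\delta|}{\sqrt{m_*}}+\frac{6\delta}{\sqrt v}\Big)^2\Big\}. \tag{3.3}$$
*Here we may take $m_*=m(r_5)$ if this is positive. If $u>3\delta$, we may also take $m_*=m(r_2)$.*

*Proof.* See Appendix A.6. □

We can now characterize the power laws.

**Theorem 3.2.** *Under the Assumption:*

1. *If $K(r)\log r\to\gamma\in(0,\infty)$, then for every $u\in\mathbb R$,*
$$n_u(x)=x^{-1-u^2/(4\gamma)+o(1)}\qquad\text{as }x\to\infty.$$
2. *If $K(r)\log r\to0$, then $\beta_u(x)\to\infty$ for every $u\ne0$.*
3. *Conversely, if $\beta_u(x)\to\beta\in(1,\infty]$ for one threshold $u>0$, then*
$$K(r)\log r\to\frac{u^2}{4(\beta-1)}.$$

*Proof.* Let $\gamma_-\le\gamma_+$ be the lower and upper limits of $m(r)\log r$ in $[0,\infty]$.

For $u\ne0$, Lemma 3.3 gives $n_u(x)\le Cx^{-1}P(A_R(y)\ge|u|)$. Use (3.1) with $L=\infty$ and let $\delta\to0$. Since $\log r\sim\frac12\log x$ and $r$ takes all large values, we obtain
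$$\liminf_{x\to\infty}\beta_u(x)\ge1+\frac{u^2}{4\gamma_+},\qquad \limsup_{x\to\infty}\beta_u(x)\ge1+\frac{u^2}{4\gamma_-}. \tag{3.4}$$
With Lemma 2.1, this proves part 2 and the upper bound on $n_u$ in part 1. For $u=0$ that upper bound is (2.1).

Under the hypothesis of part 1,
$$m(r_5)\sim\frac{2\gamma}{(1+5\kappa)\log x},\qquad v\sim\frac{c_\kappa}{\log x},$$
with $c_\kappa>0$. Insert these in (3.3), let $\delta\to0$, and then let $\kappa\to0$. This completes part 1.

For part 3 we show that, without any regularity of $m$,
$$\liminf_{x\to\infty}\beta_u(x)\le1+\frac{u^2}{4\gamma_+}\qquad\text{for }u>0. \tag{3.5}$$
We may assume that $\gamma_+>0$. Take $0<\gamma'<\gamma''<\gamma_+$, and put
$$\omega=\frac{1+3\kappa}{1+2\kappa},\qquad c_1=(\gamma''-\gamma')(1-1/\omega).$$
There are arbitrarily large $\rho_0$ with $m(\rho_0)\ge\gamma''/\log\rho_0$. Let $\rho_i=\rho_0^{\omega^i}$. Then
$$\sum_{i\ge0}\frac{c_1}{\log\rho_i}=\frac{\gamma''-\gamma'}{\log\rho_0}<m(\rho_0)=\sum_{i\ge0}\big(m(\rho_i)-m(\rho_{i+1})\big).$$
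Hence there is a first $i$ with $m(\rho_i)-m(\rho_{i+1})\ge c_1/\log\rho_i$. Summing the earlier differences gives $m(\rho_i)\ge\gamma'/\log\rho_0\ge\gamma'/\log\rho_i$.

Choose $x$ so that $r_2=\rho_i$, and thus $r_3=\rho_{i+1}$. For small $\delta$, (3.3) with $m_*=m(r_2)$ yields
$$\beta_u(x)\le1+4\kappa+\frac{(1+\delta)(1+2\kappa)}4\Big(\frac u{\sqrt{\gamma'}}+\frac{6\delta}{\sqrt{c_1}}\Big)^2+o(1)$$
along a sequence $x\to\infty$. Letting $\delta\to0$, $\kappa\to0$ and $\gamma'\to\gamma_+$, in this order, proves (3.5).

If $\beta_u(x)\to\beta$, then (3.4) and (3.5) give
$$1+\frac{u^2}{4\gamma_-}\le\beta\le1+\frac{u^2}{4\gamma_+}.$$
Therefore $\gamma_-=\gamma_+=u^2/(4(\beta-1))$, and Lemma 2.1 completes the proof. □

**Remark 1.** The condition $K(r)\log r\to0$ is familiar from extreme value theory (Berman (1964)). By Theorem 3.2, it is necessary and sufficient for the cluster size tail at a positive threshold to be lighter than every power.

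### 3.3. Estimation from one image

In practice the exponent is read from the clusters of one large image. The correlations that produce a power law are strong enough to change what such an image shows. For $0<a<1$, define
$$\psi_u(a)=1-a-\frac{u^2}{4\gamma}\,\frac a{1-a}.$$

**Lemma 3.5.** *Suppose that $K(r)\log r\to\gamma\in(0,\infty)$. Let $w\in\mathbb R$ and $0<b<1$ satisfy $\psi_w(b)>0$, and let $\eta>0$. With probability tending to 1, at least $L^{2\psi_w(b)-\eta}$ points $z\in L^b\mathbb Z^2\cap[L/4,3L/4]^2$ satisfy $|\ell_{L^b}(z)-w|\le\eta$.*

*Proof.* See Appendix A.7. □

**Theorem 3.3.** *Suppose that the Assumption holds and $K(r)\log r\to\gamma\in(0,\infty)$. Let $u\in\mathbb R$, $0<a<1$ and $x=L^{2a}$. As $L\to\infty$:*

1. *If $\psi_u(a)>0$, then $\log N_x(L)/\log L^2\to\psi_u(a)$ in probability.*
2. *If $\psi_u(a)<0$, then $P(N_x(L)=0)\to1$.*

*Proof.* (Upper bound) For $u=0$, use $N_x(L)\le L^2/x$. Let $u\ne0$ and let $\delta$ be small. With probability tending to 1, $|\ell_L|\le\delta$ on $B(2L)$. On this event every bad point counted in Lemma 3.3 satisfies $A_R(\pm g_L(z+\cdot))\ge|u|-\delta$.

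There are at most $CL^{2(1-a)}$ candidate points, and
$$m(r)-m(L)\sim\frac{\gamma(1-a)}{a\log L}.$$
By (3.1), the expected number of points satisfying this inequality is at most $L^{2\psi_{|u|-3\delta}(a)+o(1)}$. Markov's inequality gives part 2 and the upper bound in part 1.

(Lower bound) Choose $\kappa$ small, and then $\delta$ small depending on $\kappa$. Put $b=a(1+5\kappa)$ and $w=u-3\delta$, so that $r_5=L^b$. We may assume that $a(1+6\kappa)<1$ and $2\psi_w(b)-3\kappa>\psi_u(a)$.

By (2.4) and (2.6), with probability tending to 1 the field $\ell_{r_5}$ oscillates by less than $\delta/2$ on $B(z,2r_4)$ for every grid point $z$ of Lemma 3.5. Apply that lemma with $\eta=\min(\kappa,\delta/2)$, and thin the resulting points so that their mutual distances are at least $r_6$. With probability tending to 1 we obtain a set $Z$, determined by $\ell_{r_5}$, such that
$$\#Z\ge L^{2\psi_w(b)-3\kappa},\qquad \sup_{B(z,2r_4)}|\ell_{r_5}-w|<\delta\quad(z\in Z).$$

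Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals 0 on $(-\infty,\delta]$ and 1 on $[3\delta/2,\infty)$. Define
$$G_z=\chi\big(W_x(g_{r_5}(z+\cdot)-3\delta)\big).$$
Note that $y-u=(g_{r_5}-3\delta)+(\ell_{r_5}-w)$. Thus, if $z\in Z$ and $G_z>0$, the disc $B(z,2r_4)$ contains a cluster of area greater than $x$. These discs are disjoint and lie in $D_L$, so $N_x(L)\ge\sum_{z\in Z}G_z$.

The $G_z$ are independent of $\ell_{r_5}$. By (3.2), their common mean $p_L$ is at least $L^{-C_\kappa\delta^2}$ for large $L$. By Lemma 2.2 and (2.2), the covariance of two of them is at most $CL^{-a\kappa/2}$. Conditionally on $\ell_{r_5}$, the variance of the sum divided by its squared mean is therefore at most
$$\frac1{p_L\,\#Z}+\frac{CL^{-a\kappa/2}}{p_L^2},$$
which tends to 0 when $\delta$ is small. Hence $N_x(L)\ge p_L\#Z/2$ with probability tending to 1. Let $\delta\to0$ and then $\kappa\to0$. □

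Fix $x_0>0$ and let $\hat F_L(x)=1-N_x(L)/N_{x_0}(L)$ be the empirical distribution function.

**Corollary 3.1.** *Under the conditions of Theorem 3.3, let $\beta=1+u^2/(4\gamma)$, and let $a_*\in(0,1]$ solve $(1-a_*)^2=(\beta-1)a_*$. Then the largest cluster contained in $D_L$ has area $L^{2a_*+o_P(1)}$. For $x=L^{2a}$ with $0<a<a_*$,*
$$\hat\beta:=-\frac{\log(1-\hat F_L(x))}{\log x}\ \to\ 1+\frac{\beta-1}{1-a}\quad\text{in probability.}$$
*Thus $\hat\beta$ is inconsistent when $u\ne0$, while $1+(1-a)(\hat\beta-1)$ is consistent for $\beta$.*

*Proof.* The function $\psi_u$ is positive for $a<a_*$ and negative for $a>a_*$. Also $N_{x_0}(L)=L^{2+o_P(1)}$, by the bound $N_{x_0}(L)\le L^2/x_0$ and Theorem 3.3 with small $a$. Both statements now follow from that theorem. □

## 4. Examples

The three covariances simulated by Chen and Wang (2019) are $e^{-r^2}$, $\sin(r)/r$ and $e^{-10r}$. All satisfy $K(r)\log r\to0$, as do the Matérn and Cauchy families. By Theorem 3.2, none has a power-law tail at a threshold other than the mean. By (2.1), an exponent greater than 1 cannot persist as $x\to0$ either. For these fields and $u\ne0$, a log-log slope of $-1.26$ can hold only over a limited range of areas.

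On the other hand, consider
$$K(r)=\Big(1+\frac{\log(1+r^2)}{2\gamma}\Big)^{-1}.$$
This is a completely monotone function of $r^2$, so it is a covariance, and its field is smooth. Since $K(r)\log r\to\gamma$, every exponent $\beta>1$ occurs at any given $u\ne0$ for a suitable $\gamma$.

The theorem also ties the exponent to the covered fraction $P(y(0)>u)$ of the plane. If $z$ is the standard normal quantile of this fraction, then $\beta=1+z^2/(4\gamma)$. Landscapes that differ only in their threshold must lie on one such parabola.

For the exponent $\beta=1.26$ estimated from the tree data, Corollary 3.1 gives $a_*\approx0.60$. The largest cluster in an image of area $L^2$ then has area about $(L^2)^{0.60}$. The same number of independent observations from $F$ would give $(L^2)^{1/\beta}\approx(L^2)^{0.79}$. These figures only illustrate the limit theorems; we have not fitted the model to the data.

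## 5. Concluding remarks

For continuous isotropic planar Gaussian fields with $K(r)\to0$, Theorem 3.1 locates the percolation threshold at the mean. Theorem 3.2 shows that a power law with exponent in $(1,\infty)$ above the mean is equivalent to $K(r)\sim\gamma/\log r$. Theorem 3.3 shows that, for $u\ne0$, the log-log plot from one image of such a field bends downward even though $F$ has a power-law tail.

Several questions remain. We do not find the exponent at $u=0$ when $K(r)\log r\to0$; for short-range fields, percolation theory predicts $96/91$. The converse in Theorem 3.2 is proved only for $u>0$. Finally, a fixed pixel size or a positive linking distance destroys the symmetry behind (2.3), so those versions of the clusters would need a different argument.

## Appendix A: Proofs of Lemmas

We use the following approximation. A 1-Lipschitz functional is a pointwise limit of smooth functions of finitely many values of $g$ whose partial derivatives have absolute sum at most 1. To obtain them, interpolate $g$ with a fine partition of unity and then mollify. For a threshold functional, the partial derivatives of the approximations are nonnegative and sum to 1. Since $\sup|g|$ has Gaussian tails, all moments below pass to the limit.

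### A.1. Proof of Lemma 2.1

Let $0<\eta<1$. Splitting the integral for $K(r)$ at $|\xi|=r^{-1\pm\eta}$ gives
$$|K(r)-m(r^{1+\eta})|\le m(r^{1-\eta})-m(r^{1+\eta})+2r^{-\eta/2}.$$
If $m(r)\log r\to\gamma$, multiply by $\log r$, let $r\to\infty$, and then let $\eta\to0$.

Conversely, suppose that $K(r)\log r\to\gamma$. Let $X$ be a standard normal vector in $\mathbb R^2$, and set
$$M(r)=\int e^{-r^2|\xi|^2/2}\mu(d\xi)=EK(r|X|).$$
The probability that $|X|\notin[r^{-\eta},r^\eta]$ is polynomially small, so $M(r)\log r\to\gamma$. The result follows from
$$M(r^{1+\eta})-e^{-r^{2\eta}/2}\le m(r)\le M(r^{1-\eta})+r^{-2\eta}.\qquad\square$$

### A.2. Proof of Lemma 2.2

By approximation, we may work with smooth functions of two Gaussian vectors. Let $E_t$ denote expectation when their cross-covariances $k_{ij}$ are multiplied by $t\in[0,1]$. Gaussian integration by parts gives
$$\frac d{dt}E_t(G_1G_2)=\sum_{i,j}k_{ij}E_t(\partial_iG_1\,\partial_jG_2).$$
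For $G_i=T_i$, the right side has absolute value at most $k$. For $G_i=e^{\lambda T_i}$, it is at most $\lambda^2kE_t(G_1G_2)$. Integrate over $t$. □

### A.3. Proof of Lemma 3.1

We use hypercontractivity as in Chatterjee (2014) and Muirhead, Rivera and Vanneuville (2023). Averaging over translations spreads out the influences, much as in Bollobás and Riordan (2006). The key point is that the resulting variance bound is square summable over scales for every $\mu$.

*The coarse field.* The variables $\ell_{R_j}(0)$ are the tails of a series of independent centered Gaussian variables with summable variances. Hence they tend to 0 almost surely. By (2.6),
$$\sum_jE\sup_{B((M+\eta)R_j)}|\ell_{R_j}-\ell_{R_j}(0)|^2\le C\int\sum_{j:\,R_j|\xi|\le1}R_j^2|\xi|^2\,\mu(d\xi)<\infty.$$
Thus $\ell_{R_j}\to0$ uniformly on $B((M+\eta)R_j)$, almost surely.

*Reduction.* Write $R=R_j$, $g=g_R$, $T=T_j$ and $\Lambda=\mathbb Z^2\cap B(\eta R)$. For large $j$ we have $P(T(g)>-\delta/4)\ge p/2$. Define
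$$t_\xi=R\min(|\xi|,1),\qquad V(R)=\int_{|\xi|>1/R}\frac{\mu(d\xi)}{1+\log t_\xi}.$$
By the Cauchy–Schwarz inequality,
$$\sum_jV(R_j)^2\le\sum_{n\ge0}(1+n\log q)^{-2}<\infty.$$
By the Borel–Cantelli lemma, it suffices to prove that
$$P\big(T(g(\tau+\cdot))<-\delta/2\text{ for all }\tau\in\Lambda\big)\le CV(R)^2. \tag{A.1}$$
We may assume that $T$ is a smooth function of finitely many values, with $p/3$ in place of $p/2$.

Choose a smooth $\varphi$ with $0\le\varphi'\le1$ that vanishes on $(-\infty,-\delta/2]$ and is at least $\delta/8$ on $[-\delta/4,\infty)$. Put
$$\Phi=\frac1{\#\Lambda}\sum_{\tau\in\Lambda}\varphi\big(T(g(\tau+\cdot))\big).$$
Then $E\Phi\ge c_0:=p\delta/24$.

Let $\nu$ be the random measure that gives each point $s$ the mass $\partial\Phi/\partial g(s)$. It is nonnegative and has total mass at most 1. By stationarity, $E\nu$ is the average of the $\Lambda$-translates of one measure of mass at most 1. Therefore, for every square $Q$ of side $d\ge1$,
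$$E\nu(Q)\le\min(1,Cd^2/R^2). \tag{A.2}$$

*A variance bound.* Let $\chi$ be smooth with bounded derivative, and let $\mathcal E=\{\chi'(\Phi)\ne0\}$. We claim that
$$\operatorname{Var}\chi(\Phi)\le C\|\chi'\|_\infty^2\,V(R)\,P(\mathcal E). \tag{A.3}$$
Let $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$, where $g'$ is an independent copy of $g$. Put $\tilde\nu=1_{\mathcal E}\nu$, and let $\tilde\nu^\rho$ be the same measure computed from $g^\rho$. The Gaussian covariance identity gives
$$\operatorname{Var}\chi(\Phi)\le\|\chi'\|_\infty^2\int_0^1E\iint|E(g(s)g(s'))|\,\tilde\nu(ds)\,\tilde\nu^\rho(ds')\,d\rho.$$
With $d_\xi=Rt_\xi^{-1/2}\ge1$, the bound on $J_0$ gives
$$|E(g(s)g(s'))|\le\int_{|\xi|>1/R}\Big(1_{\{|s-s'|\le d_\xi\}}+t_\xi^{-1/4}\Big)\mu(d\xi).$$

Fix $\xi$. The second term contributes at most $t_\xi^{-1/4}P(\mathcal E)$. For the first term, partition the plane into squares $Q$ of side $d_\xi$. Two points within distance $d_\xi$ lie in equal or adjacent squares. Nelson's hypercontractive inequality states that
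$$E|G_1(g)G_2(g^\rho)|\le\|G_1(g)\|_{1+\rho}\|G_2(g)\|_{1+\rho}.$$
Using it together with $0\le\tilde\nu(Q)\le1$ and (A.2), we get
$$E(\tilde\nu\otimes\tilde\nu^\rho)\{|s-s'|\le d_\xi\}\le9\sum_Q\big(E\tilde\nu(Q)\big)^{2/(1+\rho)}\le9P(\mathcal E)\min(1,C/t_\xi)^{(1-\rho)/2}.$$
The integral of the right side over $\rho$ is at most $CP(\mathcal E)/(1+\log t_\xi)$. Integrating over $\xi$ proves (A.3).

*Conclusion.* First take $\chi(t)=t$. Chebyshev's inequality gives $P(\Phi<c_0/2)\le CV(R)$. Next take $\chi$ with values in $[0,1]$, with $\chi(0)=1$ and $\chi=0$ on $[c_0/2,\infty)$. Then both $E\chi(\Phi)$ and $P(\mathcal E)$ are at most $CV(R)$, so
$$P(\Phi=0)\le\operatorname{Var}\chi(\Phi)+(E\chi(\Phi))^2\le CV(R)^2.$$
This proves (A.1). □

### A.4. Proof of Lemma 3.2

Let $\lambda\ge1$ be a constant to be chosen, and define
$$R_n=100^n\lambda^4r,\qquad\lambda_n=2^n\lambda,\qquad a_n=\log E\exp\{\lambda_nA_{R_n}(g_r)\}.$$
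By Theorem 3.1 and (2.6), the positive part of $A_{R_0}(g_r)$ tends to 0 in probability as $r\to\infty$. By (2.4), the variables $\exp\{\lambda A_{R_0}(g_r)\}$ are uniformly integrable. Hence $a_0\le1$ for $r\ge r_0(\lambda)$.

A path of diameter at least $R_{n+1}$ in $B(10R_{n+1})$ contains subpaths of diameter at least $R_n$ in two discs $B(z,10R_n)$ and $B(z',10R_n)$, where $z,z'\in R_n\mathbb Z^2$ and $|z-z'|\ge98R_n$. Thus
$$2A_{R_{n+1}}(g_r)\le\max_{z,z'}\big\{A_{R_n}(g_r(z+\cdot))+A_{R_n}(g_r(z'+\cdot))\big\},$$
and the number of pairs is bounded by an absolute constant.

By (2.2), the covariance between the two discs is at most $10^{-n}\lambda^{-2}\le\lambda_n^{-2}$. Lemma 2.2 gives $a_{n+1}\le2a_n+C_1$ with an absolute constant $C_1$. Therefore $a_n\le2^n(1+C_1)$.

Choose $\lambda$ with $\lambda\delta\ge2+C_1$. Markov's inequality gives $P(A_{R_n}(g_r)>\delta)\le\exp(-2^n)$. If $R_n\le R<R_{n+1}$, then $A_R$ is at most the maximum of boundedly many translates of $A_{R_n}$. Since $2>100^{1/7}$, the lemma follows for $R\ge R_0$. Increasing $C$ covers the case $R<R_0$. □

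### A.5. Proof of Lemma 3.3

Let $Q_z$ be the square of side $R$ centered at $z\in R\mathbb Z^2$. Call a cluster *large* if its area exceeds $x$. A large cluster has diameter greater than $35R$.

Comparing areas shows that the large clusters in $D_L$ that meet only squares with bad centers are no more numerous than those squares. If $u>0$, every large cluster is of this kind.

Let $u<0$, and suppose that $z$ is not bad. By duality, every rectangle in $B(z,10R)$ with both sides at least $R$ is crossed in both directions in $\{y>u\}$. Thus the frame $z+([-2R,2R]^2\setminus(-R,R)^2)$ contains a circuit in $\{y>u\}$ around $z$.

A horizontal crossing of $z+[-3R,3R]\times[-R/2,R/2]$ meets all such circuits, so they belong to one cluster $\mathcal C_z$. The same crossing shows that $\mathcal C_z=\mathcal C_{z'}$ if $z'=z+(R,0)$ is also not bad.

A large cluster that meets $Q_z$ must equal $\mathcal C_z$. If it is bounded, then by moving to the right we find a point $z''$ that is not bad, has a bad right neighbor, and satisfies $\mathcal C_{z''}=\mathcal C_z$. This bad neighbor lies within $5R$ of the cluster and determines it. This proves the counting bound.

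For (3.1), note that
$$A_R(g_L)\le A_R(g_r)+\sup_{B(10R)}(\ell_r-\ell_L).$$
Lemma 3.2 bounds the probability that the first term exceeds $\delta$. Cover $B(10R)$ by $C(\log R)^{16}$ discs of radius $r$. By (2.6), the expected supremum of $\ell_r-\ell_L$ on each disc is less than $\delta$ for large $R$. Now apply (2.4) with $\sigma^2=m(r)-m(L)$. □

### A.6. Proof of Lemma 3.4

By Theorem 3.1, the set $\{y>-\delta/2\}$ has an unbounded component, which is open. By stationarity, the origin lies in such a component with some probability $\theta>0$. Put $R=r_1/10$. With probability at least $\theta/2$, unbounded components cover an area of at least $2\theta R^2$ in $[-R,R]^2$. This area exceeds $x$ when $x$ is large.

With probability tending to 1, a circuit in $\{y>-\delta/2\}\cap[-2R,2R]^2$ surrounds this square. It joins all these points within $B(r_1)$. Also $U_x(y)\le A_{r_4}(y)\le\delta/2$ with probability tending to 1. Finally, $\sup_{B(2r_4)}|\ell_{r_5}|\to0$ in probability. Hence, for large $x$,
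$$P(W_x(y)\ge-\delta)\ge\theta/3,\qquad P(W_x(g_{r_5})\ge-\delta)\ge\theta/3. \tag{A.4}$$

For $r<r'\le\infty$ with $m(r)>m(r')$, define
$$h_{r,r'}(s)=\frac1{m(r)-m(r')}\int_{1/r'<|\xi|\le1/r}J_0(|s||\xi|)\,\mu(d\xi).$$
Its squared Cameron–Martin norm is $1/(m(r)-m(r'))$, both for $y$ and for every $g_L$ with $L\ge r'$. It satisfies
$$1-|s|^2/r^2\le h_{r,r'}(s)\le1,\qquad|h_{r,r'}(s)|\le(r'/|s|)^{1/2}.$$
In particular, $h_{r_2,r_3}$ tends to 1 uniformly on $B(r_1)$ and to 0 uniformly on the annulus $\{r_4\le|s|\le2r_4\}$. For large $x$ and every $g$, it follows that
$$W_x(g-3\delta)\ge W_x(g-6\delta h_{r_2,r_3})+5\delta/2.$$
Now (3.2) follows from (A.4) and (2.5).

Next let
$$h=(u-3\delta)h_{r_5,\infty}+6\delta h_{r_2,r_3}.$$
For large $x$, we have $h\ge u+2\delta$ on $B(r_1)$ and $h\le u-2\delta$ on the annulus. If $u>3\delta$, both inequalities remain true with $h_{r_2,\infty}$ in place of $h_{r_5,\infty}$, because $h_{r_2,\infty}\le1$. In either case,
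$$W_x(y-u)\ge W_x(y-h)+2\delta,\qquad\|h\|\le\frac{|u-3\delta|}{\sqrt{m_*}}+\frac{6\delta}{\sqrt v}.$$
By (A.4) and (2.5),
$$P(W_x(y-u)>0)\ge c\exp\{-(1+\delta)\|h\|^2/2\}.$$
Packing $D_L$ with disjoint discs of radius $2r_4$ gives $n_u(x)\ge c\,r_4^{-2}P(W_x(y-u)>0)$. This proves (3.3). □

### A.7. Proof of Lemma 3.5

We use the multiscale second moment method described in Kistler (2015). Let $\mathcal Z$ be the grid in the statement, and put
$$d=\frac1b-1,\qquad I=\frac{w^2}{4\gamma d}.$$
Then $\psi_w(b)=1-b-I>0$.

Fix an integer $J$, and let $t_j=1-j(1-b)/J$ for $0\le j\le J$. For $j\ge1$, let $d_j=1/t_j-1/t_{j-1}$. The fields
$$Y_j=\ell_{L^{t_j}}-\ell_{L^{t_{j-1}}},\qquad1\le j\le J,$$
are independent, and by Lemma 2.1 their variances are asymptotic to $\gamma d_j/\log L$.

Let $S$ be the number of $z\in\mathcal Z$ such that $|Y_j(z)-wd_j/d|\le1/\log L$ for all $j$. The $j$th condition has probability $L^{-2Id_j/d+o(1)}$. Therefore $ES=L^{2\psi_w(b)+o(1)}$. Since $I<1-b$ and $b\le t_i$,
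$$\sum_{j\le i}\frac{Id_j}d=\frac{Ib(1-t_i)}{(1-b)t_i}\le1-t_i. \tag{A.5}$$

For a pair $z,z'\in\mathcal Z$, let $i$ be the largest index with $|z-z'|\le L^{t_i}$. The proportion of pairs with a given $i$ is at most $CL^{-2(1-t_i)}$.

For $j\ge i+3$, the correlation of $Y_j(z)$ and $Y_j(z')$ is at most $L^{-(1-b)/(2J)}$ in absolute value. The joint probability of the two $j$th conditions is then at most $L^{o(1)}$ times the product of their probabilities. For $j\le i+2$, drop the condition at $z'$. By (A.5), this costs a factor of at most $L^{2(1-t_i)+4/J+o(1)}$.

Summing over pairs gives $ES^2\le L^{4/J+o(1)}(ES)^2$. By the Paley–Zygmund inequality,
$$P(S\ge ES/2)\ge L^{-4/J-o(1)}.$$

Let $\Psi$ be the $\lceil L^{2\psi_w(b)-\eta}\rceil$th smallest of the numbers $|\ell_{L^b}(z)-\ell_L(z)-w|$, $z\in\mathcal Z$. We have shown that, for every fixed $J$,
$$P(\Psi\le J/\log L)\ge L^{-4/J-o(1)}.$$
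On the other hand, $\Psi$ is a 1-Lipschitz functional of a field with variance $O(1/\log L)$. By (2.4),
$$P(|\Psi-E\Psi|>t)\le2L^{-ct^2},$$
where $c$ does not depend on $J$. Since $J$ is arbitrary, $E\Psi\to0$. Finally, $\sup_{D_L}|\ell_L|\to0$ in probability by (2.6), which completes the proof. □
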